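\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Miss}{\mathrm{Miss}}

\begin{document}

\title{How Many Minority Examples Are Needed?\\ Optimal Online Bagging for Imbalanced Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The VC dimension determines how many examples a learner needs, but not how many of them must come from the rare class. We answer this question for every concept class in the separable setting. The answer is a new combinatorial quantity, the isolation dimension, which decreases as majority examples are added. An online bagging algorithm attains it. Its base learners are empirical risk minimizers, and each receives a different number of majority examples relabeled as positive. Suppose that any batch learner reaches a small miss rate $\alpha$ and false alarm rate $\gamma$ from $m$ independent positives. Then the ensemble has false alarm rate $\gamma$ and misses only $O(\alpha m+1)$ positives in expectation over an entire infinite stream, however the positives drift. The price is paid in majority examples, mainly through a factor that is an arbitrarily small power of $1/\gamma$, and such a factor is unavoidable. With unlimited majority data and a vanishing false alarm rate, we find the optimal number of misses exactly. For halfspaces in $\mathbb R^p$ it is $\lfloor p/2\rfloor$.
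\end{abstract}

\section{Introduction}

A seizure detector or an intrusion detector can record normal activity almost for free. The events that it has to find are rare, each one that goes undetected is expensive, and successive events need not resemble one another. The scarce resource is therefore the positive (minority) example. Negative (majority) examples are plentiful.

Wang and Pineau \cite{wp} developed online versions of cost-sensitive bagging and boosting for such streams. Their goals were to do well from very few positives, to match batch learning, and to cope with a minority class that changes between appearances. Their theorems let the sizes of both classes tend to infinity, so they do not address the regime of few positives. That regime raises two questions. How many positives does the best batch learner need, given a supply of negatives? Can an online ensemble do as well?

We answer both for separable problems over an arbitrary concept class. The contributions are the following.

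\begin{enumerate}
\item We introduce the \emph{isolation dimension}. It bounds the optimal number of positives from above and from below, up to universal constants and a polynomial change in the false alarm level (Theorems~\ref{t:upper} and~\ref{t:lower}).
\item We propose \emph{online FlipBagging}, which needs two calls to an empirical risk minimizer per prediction. Its total number of misses is controlled by the isolation dimension, with no distributional assumption on the positives. It uses positives as efficiently as every batch learner, up to a constant factor (Theorem~\ref{t:match}).
\item We show that the additional negatives that it uses are necessary for online learning, already in VC dimension one (Theorem~\ref{t:price}).
\item We determine the optimal number of misses exactly in the limit of unlimited majority data (Theorem~\ref{t:limit}).
\end{enumerate}

Section 2 reviews related work, and Section 3 sets up the problem. The algorithm is given in Section 4 and the theorems in Section 5. Section 6 works out examples, Section 7 discusses the results, and Section 8 treats drift and overlapping classes. Section 9 concludes. The proofs of the theorems are in the Supplementary Materials at the end of the paper.

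\section{Related Work}

Online bagging is due to Oza and Russell \cite{oza}. UnderOverBagging and SMOTEBagging \cite{wangyao} vary the amount of resampled or synthetic data \cite{smote} across the ensemble, and \cite{wp} gives their online forms. Changing training labels to build an ensemble was proposed by Breiman \cite{breiman} and has been used as a heuristic for imbalanced data \cite{gonzalez}.

The total sample complexity of separable classification is governed by the VC dimension \cite{behw,hanneke16}. Sampling the two classes separately leads to the same notion of learnability \cite{hklw}. Separate bounds on the numbers of positives and negatives are known for particular Boolean classes \cite{klv}. The extreme case of learning from one class alone is also understood \cite{natarajan,kivinen,hanneke24}, and it corresponds to isolation dimension zero. Recent bounds for imbalanced learning scale the usual complexity measures by the size of the minority class or by class-dependent margins \cite{aghbalou,cortes}. In certain nonparametric models extra majority data do not help \cite{chatterji}. The claw number of Mansouri and Ben-David \cite{claw}, used for lower bounds in learning from positive and unlabeled data, is a relative of the limiting quantity in Theorem~\ref{t:limit}. We know of no earlier characterization of the trade-off between the two sample sizes for a general class.

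On fully adversarial streams, finitely many mistakes require finite Littlestone dimension \cite{littlestone}, which excludes halfspaces. Helmbold, Littlestone and Long \cite{hll} trade the two kinds of mistakes in that setting. Efficient algorithms with regret of order $\sqrt T$ in $T$ rounds are now known when all instances are independent or smoothed \cite{buzaglo,voitovych}. Our positives need satisfy neither assumption. Closest in spirit is the work of Goel, Hanneke, Moran and Shetty \cite{goel}. They handle adversarial insertions into a random stream by tracking the probability that a random tuple is shattered, and obtain bounds in terms of the VC dimension when the distribution is known.

Two ideas in our algorithm have precedents. Artificial examples have been used to stabilize a risk minimizer \cite{kk,rss,hhsy}. Exchanging a test point with a training point underlies conformal prediction \cite{vovk} and geometric random sampling \cite{cs}.

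\section{Technical Background}

We identify a classifier with the set of points that it flags as positive. A concept class $\cH$ is a nonempty family of subsets of a space $X$. We make the usual measurability assumptions. All our lower bounds use finitely supported distributions. Constants in $O(\cdot)$ are universal unless stated otherwise.

\subsection{Batch learning}

Let $P$ and $Q$ be the distributions of the positives and the negatives. The pair is \emph{separable} if $P(h)=1$ and $Q(h)=0$ for some $h\in\cH$. A batch learner receives $m$ independent draws from $P$ and $n$ from $Q$, and outputs a set $R$. It may be randomized, it may use unlimited computation, and $R$ need not lie in $\cH$.

We call $(m,n,\alpha,\gamma)$ \emph{achievable} if some learner satisfies
\[
\E\,P(X\setminus R)\le\alpha,\qquad \E\,Q(R)\le\gamma
\]
for all separable pairs. Let $\alpha^*(m,n,\gamma)$ be the infimum of the achievable $\alpha$.

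\subsection{Online learning}

A stream starts with a \emph{warm-up} of negatives. Further examples then arrive one at a time. The learner decides whether to flag each one and then sees its label. All negatives are independent draws from an unknown $Q$. The positives $s_1,s_2,\dots$ and their arrival times are arbitrary but fixed in advance. The stream is \emph{separable} if some $h\in\cH$ contains every $s_i$ and has $Q(h)=0$.

A \emph{miss} is a positive that is not flagged. The \emph{false alarm rate} is at most $\gamma$ if every negative after the warm-up is flagged with probability at most $\gamma$.

Consider the learners with warm-up $n$ whose false alarm rate is at most $\gamma$ on all separable streams. Let $\Miss(n,\gamma)$ be the infimum, over these learners, of the worst-case expected total number of misses on a separable stream. The length of the stream is unrestricted.

\section{Methods}

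\subsection{The Isolation Dimension}

A few positives are hard to learn from if the same number of negatives could pass for a minority class. The following definition measures how often that can happen.

\begin{definition}
Given points $x_1,\dots,x_{n+a}$, with repetitions allowed, a set $I$ of indices is \emph{isolated} if $I=\{i:x_i\in h\}$ for some $h\in\cH$. Let $\rho_a(n)$ be the largest possible fraction of the $\binom{n+a}{a}$ sets of size $a$ that are isolated. For $\beta>0$, the \emph{isolation dimension} is
\[
D(n,\beta)=\sup\{d\ge0:\ \rho_a(n)\ge\beta^a\text{ for all }1\le a\le d\},
\]
where $d$ and $a$ are integers.
\end{definition}

Clearly $D$ is nonincreasing in $\beta$. It is also nonincreasing in $n$, since an isolated set stays isolated when a random index outside it is deleted.

\subsection{Online FlipBagging}

The algorithm keeps two features of online SMOTEBagging \cite{wp}: it stores the positives, and the number of synthetic positives varies linearly across the base learners. The synthetic positives, however, are \emph{negatives with their labels flipped}.

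Split the warm-up into a sample $N$ of size $n$ and further points $z_1,\dots,z_{M-1}$. Write $Z_j$ for the multiset $\{z_1,\dots,z_j\}$ and $+$ for the union of multisets. Define
\[
\cG=\{h\in\cH:h\cap N=\emptyset\},\qquad K(Y)=\max_{h\in\cG}|h\cap Y|,
\]
where points of $Y$ are counted with multiplicity. On a separable stream $\cG$ is almost surely nonempty. One call to an ordinary empirical risk minimizer then computes $K(Y)$: label $Y$ positive, and include $|Y|+1$ negative copies of each point of $N$.

Base learner $j$ is trained with $j$ flipped labels. It votes for $x$ if one of its optimal classifiers contains $x$. Alg.~\ref{alg} gives the pseudo-code.

\begin{algorithm}[h]\footnotesize
\caption{Online FlipBagging}
\label{alg}
\textbf{Input:} $n$, $M$
\begin{algorithmic}[1]
\STATE Read $N$ and $z_1,\dots,z_{M-1}$, and set $S=\emptyset$
\FOR{each arriving instance $x$}
\STATE Draw $j$ uniformly from $\{0,\dots,M-1\}$
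\STATE $b_j(x)=K(Z_j+S+\{x\})-K(Z_j+S)$
\STATE Flag $x$ if $b_j(x)=1$
\STATE If the label is positive, add $x$ to $S$; otherwise discard $x$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The votes $b_j(x)$ lie in $\{0,1\}$. One may use the majority of all $M$ votes in place of a random vote. This at most doubles the bounds on misses and false alarms, because a wrong majority requires at least half of the votes to be wrong.

\section{Theoretical Analysis}

The first theorem bounds the errors of the algorithm.

\begin{theorem}\label{t:upper}
Let $d=D(n,\beta)<\infty$. On every separable stream, online FlipBagging has false alarm rate at most $\beta+d/M$, and its expected total number of misses is at most $d+\beta(M-1)/2$.

In particular, $M=\max\{1,\lceil d/\beta\rceil\}$ gives false alarm rate at most $2\beta$ and at most $3d/2$ expected misses. Moreover,
\begin{equation}\label{e:up}
\alpha^*\bigl(m,\;n+\lceil d/\beta\rceil,\;2\beta\bigr)\le\frac{3D(n,\beta)}{2(m+1)} .
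\end{equation}
\end{theorem}

The second is a converse that applies to all batch learners.

\begin{theorem}\label{t:lower}
Let $0<\delta\le1/2$, and let $(m,n,\alpha,\gamma)$ be achievable with $m,n\ge1$ and $\alpha\le\delta/4$. Put
\[
a=\bigl\lceil 12(4\alpha m+1)\,\delta^{-1}\ln(1/\delta)\bigr\rceil .
\]
If $a\le\gamma n$, then $D(n,17\gamma^{1-\delta})<a$.
\end{theorem}

For $\delta=1/2$ we have $a\le67\alpha m+18$. Hence, for $\gamma>0$,
\begin{equation}\label{e:low}
\alpha^*(m,n,\gamma)\ge\min\Bigl\{\frac18,\ \frac{\min\{D(n,17\sqrt\gamma),\gamma n\}-18}{67m}\Bigr\}.
\end{equation}
When negatives are plentiful, the term $\gamma n$ is inactive. Bounds (\ref{e:up}) and (\ref{e:low}) then say that the optimal miss rate has the form $D/m$. Thus $D$ plays the role for the minority sample that the VC dimension plays for the whole sample.

The next theorem compares online and batch learning at the \emph{same} false alarm rate.

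\begin{theorem}\label{t:match}
Let $0<\delta,\gamma\le1/4$, and let $(m,n,\alpha,\gamma)$ be achievable with $m\ge1$ and $\alpha\le\delta/128$. Put
\[
A=(\alpha m+1)\,\delta^{-1}\ln(1/\delta).
\]
Online FlipBagging, with parameters depending only on these numbers and a warm-up of
\[
O\bigl((n+A/\gamma)\,\gamma^{-2\delta}\bigr)
\]
negatives, has false alarm rate at most $\gamma$ and makes $O(A)$ expected misses in total on every separable stream.
\end{theorem}

For fixed $\delta$, the total number of misses is of the order of one plus the number that the batch guarantee permits on the next $m$ positives alone. The factor $\gamma^{-2\delta}$ cannot be replaced by a subpolynomial one.

\begin{theorem}\label{t:price}
There is a class of VC dimension one for which $(m,0,\frac1{m+1},0)$ is achievable for every $m\ge1$, while for every integer $r\ge2$ and all sufficiently small $\gamma$,
\[
\Miss\bigl(\lfloor\gamma^{-1-1/r}\rfloor,\gamma\bigr)\ge r/2 .
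\]
\end{theorem}

For this class and this warm-up, Theorem~\ref{t:match} with $\delta=1/(4r)$ gives $O(r\ln r)$ misses once $\gamma$ is small. Its dependence on $\delta$ is therefore optimal up to the factor $\ln(1/\delta)$.

Finally, we let the supply of negatives grow without bound.

\begin{definition}
The \emph{minority rank} $\mu(\cH)$ is the supremum of the integers $a\ge0$ with the following property. For every $q$ there is an array of distinct points with $a$ rows and $q$ columns such that, for each choice of one point per row, some $h\in\cH$ contains the chosen points and no others in the array.
\end{definition}

These arrays are the single-formula case of the patterns that define dp-rank in model theory \cite{kou}. When $q\ge2$ the first column is shattered, so $\mu(\cH)$ is at most the VC dimension.

\begin{theorem}\label{t:limit}
If $\mu=\mu(\cH)$ is finite, then for every $\gamma>0$,
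\[
\mu(1-\gamma\mu)\le\lim_{n\to\infty}\Miss(n,\gamma)\le\mu .
\]
Hence $\lim_{\gamma\to0}\lim_{n\to\infty}\Miss(n,\gamma)=\mu$, and online FlipBagging attains this value in the limit.
\end{theorem}

\section{Examples}

\subsection{Linear Classifiers}

For halfspaces in $\mathbb R^p$, the minority rank is $\lfloor p/2\rfloor$.

For the lower bound, place points on the curve $(t,t^2,\dots,t^p)$. If $2a\le p$, the inequality $\prod_{i\le a}(t-t_i)^2\le0$ defines a halfspace that contains exactly $a$ prescribed points of the curve.

For the upper bound we use a theorem of Clarkson and Shor \cite{cs}. For fixed $a$ and $p$, halfspaces cut off $O(u^{\lfloor p/2\rfloor})$ subsets of size at most $a$ from $u$ points in general position, with a constant depending on $a$ and $p$. Separations of a finite set can be made strict, so an array can be perturbed into general position. It has $aq$ points and $q^a$ such subsets. Letting $q\to\infty$ gives $a\le\lfloor p/2\rfloor$.

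Thus, at small false alarm rates, no amount of majority data reduces the number of misses much below $\lfloor p/2\rfloor$, and this number can be reached.

\subsection{Sparse Linear Classifiers}

Now allow only $k$ nonzero weights, where $2\le k\le p$. The VC dimension is of order $k\ln(ep/k)$ \cite{ag}. Put $\Delta=k(1+\ln p/\ln n)$. We claim that if $\beta\le1$ and $7\Delta\le\beta\sqrt n$, then
\[
D(n,\beta)=\Theta\Bigl(k+\frac{k\ln p}{\ln n}\Bigr).
\]

For the upper bound, let $a=\lfloor4(k+1)+2k\ln p/\ln n\rfloor+1$, which is at most $7\Delta$. By Sauer's lemma, the number of isolated sets is at most
\[
p^k(n+a+1)^{k+1}\le p^kn^{2(k+1)}<n^{a/2}.
\]
Since $n^{a/2}\le(\beta n/a)^a\le\beta^a\binom{n+a}a$, we get $D<a$.

For the lower bound, the curve above gives $D\ge\lfloor k/2\rfloor$. Next let $r=\lfloor\ln p/\ln(2n)\rfloor$ and $1\le a\le kr$, so that $a\le n$. Take $n+a$ points with one indicator feature for each nonempty set of at most $r$ of them. This uses at most $(2n)^r\le p$ features. Every set of size $a$ is isolated by a disjunction of at most $k$ features, so $D\ge kr$. The claim follows.

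When $n$ is also at least a fixed positive power of $p$, the ensemble misses only $O(k)$ positives. The cost of feature selection is then paid entirely by the majority class.

\section{Discussion of the Results}

Resampling with the true labels cannot give these guarantees for an arbitrary risk minimizer.

\begin{proposition}
Suppose that $\cH$ shatters $v\ge2$ points. There is an empirical risk minimizer with the following property. Consider any ensemble that trains it on bags formed by duplicating and dropping examples, and whose decision on $x$ depends on $x$ only through the predictions of the trained classifiers. Its worst-case rates satisfy $\alpha+\gamma\ge1-m/(v-1)$ for every $n$.
\end{proposition}

\begin{proof}
Let $Q$ be concentrated on one shattered point and let $P$ be uniform on the others. Let the minimizer flag, among the shattered points, exactly the positives in its bag. Every unseen positive then receives the same votes as the negative point. So either the negative point is flagged, or all unseen positives are missed. These have mass at least $1-m/(v-1)$.
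\end{proof}

UnderOverBagging, AdaC2, CSB2 and RUSBoost \cite{wp} all have this form. With such a base learner they need a number of positives of the order of the VC dimension, however many negatives they see.

The two guarantees of FlipBagging come from two telescoping sums of the same function $K$. Summing over time bounds the misses of a base learner by the number of its flipped examples that can be fitted at once. Summing over the base learners bounds the false alarm rate by the corresponding number for $M$ flipped examples, divided by $M$. The second sum is the reason for varying the amount of synthetic data linearly.

The results have limits. They concern expected errors, and they assume exact risk minimization, which is computationally hard for some classes. The warm-up sample is stored. The false alarm bound requires that the positives not depend on that sample.

\section{Learning in Non-stationary Environments}

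The theorems already allow arbitrary drift of the positives within one concept, with no forgetting factor. The bound on misses is also unaffected by drift of the negatives after the warm-up. If a later negative is drawn independently from a distribution $Q'\le cQ$, its false alarm bound is multiplied by at most $c$.

If the classes overlap, or if the positives leave every single concept, a relaxed guarantee remains. We do not claim that it is optimal.

\begin{proposition}
Let $\cH$ contain $\emptyset$ and have VC dimension $v\ge1$. Let $n\ge M$ and $\tau\ge0$. Run Alg.~\ref{alg} with $\cG=\{h\in\cH:|h\cap N|\le\tau n\}$. On every stream, the false alarm rate is at most $\tau'=\tau+O(\sqrt{v/M})$. At every time, the expected number of misses exceeds that of the best $h\in\cG$ in hindsight by at most $M\tau'$.
\end{proposition}

\begin{proof}
For $k$ independent draws from $Q$, the expected uniform deviation of empirical frequencies over $\cH$ is $O(\sqrt{v/k})$ \cite{dl}. Applying this to $N$ and to $M$ further draws $Z_M$ gives $\E K(Z_M)\le M\tau'$. Now use Lemma~\ref{l:tele} below and $K(Z_j)\le K(Z_M)$.
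\end{proof}

\section{Conclusions}

For separable problems, the number of minority examples that learning requires is governed by the isolation dimension. An online ensemble of risk minimizers attains this number when its synthetic positives are taken from the majority class. Streaming and drift of the positives cost only a constant factor in positives, together with an unavoidable polynomial factor in negatives. It remains open to characterize the trade-off between the two sample sizes for overlapping classes, and to match the batch bounds without changing the false alarm level.

\appendices
\section*{Supplementary Materials}

\section{Proof of Theorem~\ref{t:upper}}

Let $z_M$ be one more independent draw from $Q$, and write $S_t=\{s_1,\dots,s_t\}$. The function $K$ is monotone and satisfies $K(Y+Y')\le K(Y)+K(Y')$.

\begin{lemma}\label{l:tele}
Run Alg.~\ref{alg} with any nonempty class $\cG$ determined by $N$. On every stream, the false alarm rate is at most $\E K(Z_M)/M$. The expected number of misses among the first $t$ positives is at most
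\[
\E[t-K(S_t)]+\frac1M\sum_{j=0}^{M-1}\E K(Z_j).
\]
\end{lemma}

\begin{proof}
The vote of learner $j$ on $s_i$ is $K(Z_j+S_i)-K(Z_j+S_{i-1})$. So the number of its zero votes on $s_1,\dots,s_t$ is
\[
t-K(Z_j+S_t)+K(Z_j)\le t-K(S_t)+K(Z_j).
\]
Averaging over $j$ proves the bound on misses.

Suppose that a negative $x$ arrives after $t$ positives. The multiset $S_t$ is fixed, and $(N,Z_j,x)$ has the same distribution as $(N,Z_j,z_{j+1})$. Hence $x$ is flagged with probability
\begin{align*}
&\frac1M\sum_{j=0}^{M-1}\E\bigl[K(Z_{j+1}+S_t)-K(Z_j+S_t)\bigr]\\
&\qquad=\frac{\E[K(Z_M+S_t)-K(S_t)]}M\le\frac{\E K(Z_M)}M .\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{l:moment}
On a separable stream, with $\cG$ as in Section 4 and $d=D(n,\beta)<\infty$, we have $\E K(Z_j)\le d+\beta j$.
\end{lemma}

\begin{proof}
Put $a=d+1$, so that $\rho_a(n)<\beta^a$. Let $W$ count the ordered $a$-tuples of distinct indices in $\{1,\dots,j\}$ whose points lie in a common member of $\cG$. An optimal classifier for $Z_j$ shows that $W\ge(K(Z_j)-d)_+^a$.

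A given tuple is counted exactly when it is isolated in the sequence formed by its own points and $N$. These $n+a$ points are exchangeable, so this has probability at most $\rho_a(n)$. Therefore
\[
\E\,(K(Z_j)-d)_+^a\le\E W\le(\beta j)^a .
\]
Jensen's inequality gives $\E(K(Z_j)-d)_+\le\beta j$.
\end{proof}

On a separable stream the separating concept lies in $\cG$ almost surely, so $K(S_t)=t$. The two lemmas give the online bounds, uniformly in $t$.

For (\ref{e:up}), choose $t\in\{0,\dots,m\}$ and $j\in\{0,\dots,M-1\}$ uniformly. Output the set on which learner $j$ votes $1$ after the first $t$ positives. Its expected $Q$-measure is at most $2\beta$. Its expected miss rate is $1/(m+1)$ times the expected number of misses on a stream of $m+1$ independent draws from $P$. Conditioning on these draws bounds that number by $3d/2$. \qed

\section{Proof of Theorem~\ref{t:lower}}

If many sets are isolated, a random isolated set is close to uniform in relative entropy. A good learner would predict most of its points from the earlier ones, which is incompatible with that closeness.

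Put $\beta=17\gamma^{1-\delta}$. If $3\gamma>1$, then $\beta>1$ and $D(n,\beta)=0$. So assume $3\gamma\le1$, and suppose for a contradiction that $\rho_a(n)\ge\beta^a$. Fix points $x_1,\dots,x_u$ that witness this, where $u=n+a$. We identify an output $R$ of the learner with $\{i:x_i\in R\}$.

\emph{Step 1: an upper bound on relative entropy.} Let $F=(f_1,\dots,f_a)$ be a uniformly random isolated set of size $a$, in uniformly random order. Given $F$, let $V$ consist of $n$ independent uniform indices outside $F$. Let $Q_F$ be the distribution of the point at one such index.

Compare this with a reference distribution in which $F$ is uniform over all ordered $a$-tuples of distinct indices, and $V$ is independent of $F$ and uniform on $\{1,\dots,u\}^n$. The likelihood ratio is at most
\[
\beta^{-a}(u/n)^n\le(e/\beta)^a .
\]

For $0\le j<a$, let $g_j$ be a fresh uniform index outside $\{f_1,\dots,f_j\}$. Let $\kappa_j$ be the relative entropy of the law of $(V,f_1,\dots,f_j,f_{j+1})$ with respect to that of $(V,f_1,\dots,f_j,g_j)$. The chain rule gives
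\begin{equation}\label{e:chain}
\sum_{j=0}^{a-1}\kappa_j\le a\ln(e/\beta).
\end{equation}

\emph{Step 2: the learner gives a test.} Fix $1\le j<a$ and put $\varepsilon=\min\{1,j/(2m)\}$. Let $J$ equal $1$ with probability $1-\varepsilon$, and otherwise be uniform on $\{2,\dots,j+1\}$. Let $P_F$ be the distribution of $x_{f_J}$ given $F$. The pair $(P_F,Q_F)$ is separable because $F$ is isolated.

Draw copies $J_1,\dots,J_m$ of $J$, independent of each other and of $(F,V)$. Run the learner on the positives indexed by $f_{J_1},\dots,f_{J_m}$ and the negatives indexed by $V$, and call the output $R$. The positions $2,\dots,j+1$ are symmetric, so
\[
\alpha\ge\varepsilon\Pr(f_{j+1}\notin R).
\]

Let $\mathcal E$ be the event that no $J_i$ equals $j+1$. It is independent of $(F,V)$, and $\Pr(\mathcal E)\ge1-m\varepsilon/j\ge1/2$. Hence
\begin{equation}\label{e:power}
\pi_j:=\Pr(f_{j+1}\in R\mid\mathcal E)\ge1-\frac{2\alpha}{\varepsilon}\ge1-2\alpha-\frac{4\alpha m}j .
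\end{equation}
On the other hand, $|R|\le nQ_F(R)+a$, and $g_j$ is uniform on at least $n$ indices. Since $a\le\gamma n$,
\[
\Pr(g_j\in R\mid\mathcal E)\le2\gamma+a/n\le3\gamma .
\]

Conditionally on $\mathcal E$, the set $R$ is a function of $(V,f_1,\dots,f_j)$ and independent randomness. Membership of the last coordinate in $R$ is thus a randomized test between the two laws that define $\kappa_j$. The relative entropy between Bernoulli laws with means $\pi$ and $\pi'$ is at least $\pi\ln(1/\pi')-\ln2$. By data processing,
\begin{equation}\label{e:test}
\kappa_j\ge\pi_j\ln\frac1{3\gamma}-\ln2 .
\end{equation}
This also holds for $j=0$ if we set $\pi_0=0$.

\emph{Step 3: summation.} Put $B=4\alpha m+1$. For all $0\le j<a$,
\[
\pi_j\ge1-2\alpha-\min\{1,B/(j+1)\}.
\]
This is trivial if $j+1\le B$. Otherwise it follows from (\ref{e:power}), because then $4\alpha m/j\le B/(j+1)$. Comparing the sum with an integral gives
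\[
\frac1a\sum_{j=0}^{a-1}\pi_j\ge1-2\alpha-\frac{1+\ln(a/B)}{a/B}.
\]

Write $\ell=\ln(1/\delta)\ge\ln2$. We have $a/B\ge12\ell/\delta$, and $(1+\ln y)/y$ decreases for $y\ge1$. Also $1+\ln(12\ell/\delta)\le\ln12+2\ell\le6\ell$. So the last fraction is at most $\delta/2$, and $\sum_j\pi_j\ge(1-\delta)a$.

Combining this with (\ref{e:chain}) and (\ref{e:test}) yields
\[
\ln\frac e\beta\ge(1-\delta)\ln\frac1{3\gamma}-\ln2 .
\]
Thus $\beta\le6e\,\gamma^{1-\delta}<17\gamma^{1-\delta}$, a contradiction. \qed

\section{Proof of Theorem~\ref{t:match}}

We first lower the false alarm rate of the batch learner by filtering its negatives, as in boosting \cite{schapire}.

\begin{lemma}\label{l:cascade}
If $(m,n,\alpha,\gamma)$ is achievable and $k\ge1$ is an integer, then $(2m,(k+1)n,2\alpha,\gamma(\gamma+1/k))$ is achievable.
\end{lemma}

\begin{proof}
Run the learner once to obtain $R_1$, and put $q=Q(R_1)$. From each of $n$ fresh groups of $k$ negatives, keep the first point in $R_1$, or the last point if there is none. Given $R_1$, the kept points are independent draws from a distribution $Q'$, and $(P,Q')$ is separable. For $C\subseteq R_1$,
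\[
Q'(C)=Q(C)\sum_{i=0}^{k-1}(1-q)^i\ge Q(C)\,\frac k{1+kq},
\]
where we used $(1-q)^k\le1/(1+kq)$.

Run the learner on the kept points and $m$ fresh positives to obtain $R_2$, and output $R_1\cap R_2$. The expected miss rate is at most $2\alpha$. Moreover, $\E[Q(R_1\cap R_2)\mid R_1]\le(q+1/k)\gamma$ and $\E q\le\gamma$.
\end{proof}

Assume first that $\gamma\le10^{-5}$. In this case we need only $\alpha\le\delta/8$. Put
\begin{gather*}
a=\lceil12(16\alpha m+1)\delta^{-1}\ln(1/\delta)\rceil,\quad k=\lceil256\gamma^{-2\delta}\rceil,\\
n'=(k+1)\max\{n,\lceil a/\gamma\rceil\},\quad\gamma'=2\gamma/k .
\end{gather*}
Then $k\le257\gamma^{-1/2}\le1/\gamma$. A learner can ignore extra negatives, so Lemma~\ref{l:cascade} shows that $(2m,n',2\alpha,\gamma')$ is achievable. Since $\gamma'n'\ge a$, Theorem~\ref{t:lower} gives $D(n',17(\gamma')^{1-\delta})<a$. Furthermore,
\[
(k/2)^{1-\delta}\ge(128\gamma^{-2\delta})^{3/4}\ge34\gamma^{-\delta},
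\]
so $17(\gamma')^{1-\delta}\le\gamma/2$. Hence $D(n',\gamma/2)<a$.

Apply Theorem~\ref{t:upper} with $n'$, $\beta=\gamma/2$ and $M=\lceil2a/\gamma\rceil$. The false alarm rate is at most $\gamma$, and the expected number of misses is at most $3a/2=O(A)$. The warm-up $n'+M-1$ has the stated order.

Now let $10^{-5}<\gamma\le1/4$. Starting from level $1/4$, apply Lemma~\ref{l:cascade} with $k=4,8,32,512$ in turn. The levels become $2^{-3},2^{-5},2^{-9},2^{-17}$. So $(16m,O(n),16\alpha,10^{-5})$ is achievable. Since $16\alpha\le\delta/8$, the first case applies, and it changes the bounds only by universal factors. \qed

\section{Proofs of Theorems~\ref{t:price} and~\ref{t:limit}}

Both lower bounds follow from one lemma.

\begin{lemma}\label{l:tree}
Let $X_0$ be a set of $u$ points. Consider a complete $q$-ary tree of depth $r$, with $q\ge2$, whose non-root nodes carry points of $X_0$, distinct on siblings. Suppose that for every leaf there is $h\in\cH$ such that $h\cap X_0$ is exactly the set of points on the path to that leaf, and $h$ contains no point carried by a sibling of a node on the path. Then
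\[
\Miss(n,\gamma)\ge r\Bigl(1-\frac{\gamma u}{q-1}-\frac{2nr}u\Bigr).
\]
\end{lemma}

\begin{proof}
Choose a leaf uniformly, and let $Q$ be uniform on the points of $X_0$ off its path. After the warm-up, present the $r$ points of the path in order as positives.

Fix $0\le j<r$. Let $\theta_j$ be the probability that positive $j+1$ is flagged. Let $\theta_j'$ be the probability of a flag if the point of a uniformly random sibling of that node were presented in its place.

The stream consisting of the first $j$ positives followed by a negative is separable. Each of the $q-1$ sibling points has $Q$-mass at least $1/u$. The false alarm guarantee therefore gives $\theta_j'\le\gamma u/(q-1)$.

Now replace the warm-up by $n$ uniform draws from $X_0$, independent of the leaf. This changes the joint distribution by at most $nr/u$ in total variation. After the replacement, given everything that the learner has seen, the next point of the path and the point of a random sibling have the same distribution. Hence $\theta_j\le\theta_j'+2nr/u$. Summing $1-\theta_j$ bounds the expected number of misses for a random leaf, and therefore for some fixed leaf.
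\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:price}]
Let $X$ be the set of nonempty finite words over the positive integers. For each word $w$, let $h_w$ be its set of nonempty prefixes. Two words in a common $h_w$ are comparable, and no concept contains the longer without the shorter. So the class has VC dimension one.

The batch learner outputs the prefixes of the longest positive that it has seen. It has no false alarms. It misses a new positive only if that word is strictly the longest among $m+1$ independent draws, which has probability at most $1/(m+1)$.

For the online bound, put $q=\lfloor(16\gamma)^{-1/(r-1)}\rfloor$, which is at least $2$ for small $\gamma$. Apply Lemma~\ref{l:tree} to the tree of words of length at most $r$ over $\{1,\dots,q\}$. Here $q^r\le u\le2q^r$, so
\[
\gamma u/(q-1)\le4\gamma q^{r-1}\le1/4 .
\]
For fixed $r$ and $\gamma\to0$, $u$ has order $\gamma^{-1-1/(r-1)}$. With $n=\lfloor\gamma^{-1-1/r}\rfloor$ we therefore have $2nr/u\le1/4$ for small $\gamma$. The lemma gives at least $r/2$ misses.
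\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:limit}]
The limit exists because $\Miss(n,\gamma)$ is nonincreasing in $n$.

For the lower bound, assume $\mu\ge1$ and take an array with $\mu$ rows and $q$ columns. Let the children of each node at depth $j$ carry the points of row $j+1$. Lemma~\ref{l:tree} applies with $r=\mu$ and $u=\mu q$. Letting $q\to\infty$ gives $\Miss(n,\gamma)\ge\mu(1-\gamma\mu)$ for every $n$.

For the upper bound we use a theorem of Erd\H{o}s \cite{erdos}. Fix $a$, $q$ and $\eta>0$. Every family that contains a fraction $\eta$ of the $a$-subsets of a sufficiently large set contains all transversals of some $a$ disjoint sets of size $q$.

Take $a=\mu+1$, and choose $q\ge2$ for which no array with $a$ rows exists. If $\rho_a(n)$ did not tend to zero, the theorem would give $a$ disjoint sets of $q$ indices, all of whose transversals are isolated. Any two of these indices are distinguished by a transversal, so their points are distinct and form such an array. Hence $\rho_a(n)\to0$. For each $\beta>0$ it follows that $D(n,\beta)\le\mu$ for all large $n$.

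Fix $M=\max\{1,\lceil2\mu/\gamma\rceil\}$ and let $\beta\le\gamma/2$. For large $n$, Theorem~\ref{t:upper} gives false alarm rate at most $\gamma$ and at most $\mu+\beta M/2$ expected misses. Letting $\beta\to0$ completes the proof.
\end{proof}

\end{document}
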